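# On the Length of Refutations in PLFC: A Doubly Exponential Gap between Fuzzy Constants and Skolem Terms

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the possibilistic logic PLFC, a fuzzy constant acts as an existential quantifier confined to one literal. We determine how many inference steps this confinement can cost, for trapezoidal fuzzy constants over a real interval. For all $k\ge2$ and $n\ge1$ we construct a knowledge base of $2k+12$ clauses such that (i) ordinary possibilistic resolution refutes its Skolem form in $n+O(k)$ steps, while (ii) every refutation by sound rules with at most $k$ premises on PLFC clauses has more than $2^{2^n}$ steps. Conversely, (iii) for bases with constant weights and at most $s$ literals per clause, a three-rule PLFC calculus simulates $L$ resolution steps in $2^{O(s2^L)}$ steps. For such bases, with $k$ and $s\ge7$ fixed, the worst case is therefore $2^{2^{L\pm O(1)}}$.

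## 1 INTRODUCTION

Possibilistic logic (PL) attaches necessity degrees to first-order formulas. It has a Hilbert-style system and a complete resolution calculus [Dubois et al., 1994]. Its extension PLFC [Dubois et al., 1998] adds variable weights and fuzzy constants, which assert that a suitable value exists without naming it. [Alsinet et al., 1999] gives PLFC a semantics and a resolution-style calculus. It leaves three tasks open: adding function symbols, completing the calculus, and speeding up the proof procedure.

We show how far the last two tasks can succeed while the language stays unchanged. Over a real interval with trapezoidal constants, we construct knowledge bases that PL resolution refutes in few steps after Skolemization, but that need doubly exponentially many steps in PLFC. The bound holds for every sound calculus with a bounded number of premises per rule. The rules need not be computable, and they may introduce clauses of any size, with variable weights and further fuzzy constants. For constant weights and bounded clause length, a simple calculus meets the bound up to an additive constant in the top exponent.

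We know of no published bound of this kind for PLFC. Later work obtained completeness for Horn fragments of a related logic with Gödel semantics [Alsinet and Godo, 2000] and compared the two logics [Alsinet et al., 2002]. The closest quantitative results concern the removal of Skolem functions. Its cost is singly exponential for cut-free proofs [Baaz et al., 2012], polynomial in theories that code finite functions [Avigad, 2003], and linear for certain proofs with Henkin constants [Komara, 2019]. Forbidding lemmas altogether has non-elementary cost [Statman, 1979]. Those results concern specified rules. Ours restricts only the form of the lines and the number of premises, as in the semantic derivations of [Krajíček, 1997].

Section 2 recalls PLFC and defines derivations. Section 3 presents the knowledge bases and their short refutations in PL. Section 4 gives the lower bound and Section 5 the matching calculus. All proofs are in the Appendix.

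## 2 PLFC AND ITS DERIVATIONS

We follow the semantics of [Alsinet et al., 1999] and fix throughout a context of the following kind.

- There is one sort, with domain $U=[0,1]$, and each point is named by one object constant.
- Fuzzy constants denote trapezoids $[t_1;t_2;t_3;t_4]$ with $0\le t_1\le t_2\le t_3\le t_4\le1$. Crisp intervals are included. The cut $[B]_\gamma$ denotes $\{u\mid\mu_B(u)\ge\gamma\}$.
- A constant or cut is *precise* if it denotes a single point, and *wide* otherwise. There is at least one wide constant $A$.

**Definition 1 (Clauses)** *A* weight *is a finite max-min combination of piecewise linear functions $[0,1]\to[0,1]$ of one variable each. These have finitely many pieces, and jumps and one-point pieces are allowed. A* clause *is a pair $(\varphi,f)$, where $f$ is a weight and $\varphi$ is a disjunction of literals, regarded as a set. The arguments of a literal are variables, object constants, fuzzy constants, or cuts $[B]_{f'}$ whose level $f'$ is a weight.*

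This class contains the valuations produced by necessity measures and by fusion. Indeed, a weight can be written as $\min_i\max(\chi_i(x),f_i(\bar y))$. Its infimum over $x\in[B]_{f'(\bar y)}$ is $\min_i\max(\chi_i^*(f'(\bar y)),f_i(\bar y))$, where $\chi_i^*(\gamma)$ is the infimum of $\chi_i$ on $[B]_\gamma$. This is again a weight, since $\chi_i^*$ is piecewise linear and non-decreasing. Infima and suprema over all of $U$ are handled likewise.

An interpretation $w$ gives each predicate $p$ a crisp relation $p^w$ on $U$. Ground literals are evaluated by

$$w(p(\bar B))=\sup_{\bar u\in p^w}\min_i\mu_{B_i}(u_i),\qquad w(\neg p(\bar B))=\sup_{\bar u\notin p^w}\min_i\mu_{B_i}(u_i),$$

and disjunctions by $\max$. A possibility distribution $\pi$ satisfies $(\varphi,f)$ if

$$\max(1-\pi(w),\,w(\varphi(\bar c)))\ge f(\bar c)$$

for every $w$ and every instantiation $\bar c$ of the variables by object constants. Entailment is preservation of satisfaction. Our results hold whether or not $\pi$ is required to be normalized.

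A clause *fails* in $w$ if $w(\varphi(\bar c))<f(\bar c)$ for some $\bar c$. Taking for $\pi$ the characteristic function of $\{w\}$ shows that, if an entailed clause fails in $w$, then so does one of the premises.

**Definition 2 ($k$-refutation)** *A $k$-*refutation *of a knowledge base $K$ is a finite sequence of clauses, ending in some $(\bot,\alpha)$ with $\alpha>0$, in which each clause belongs to $K$ or is entailed by at most $k$ earlier clauses. Its* length *is its number of clauses.*

The resolution, fusion and merging rules GR, FR and GM of [Alsinet et al., 1999] have at most two premises. Every sound use of them is thus covered by $k=2$, as are factoring and the deletion of redundant literals.

## 3 FUZZY CONSTANTS VERSUS SKOLEM TERMS

Let $K$ have constant weights, by which we also mean constant cut levels. We identify its precise constants with object constants. Its *Skolem form* $\mathrm{Sk}(K)$ is the PL base obtained by replacing each occurrence of a wide constant by a new function symbol, applied to the variables of the literal in which it occurs.

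By PL resolution we mean binary resolution, with the minimum of the two weights, together with factoring. We count the binary steps.

**Example 1** Consider $(e_0(x,A)\vee e_1(x,A),1)$ and $(t(z,y_0,y_1,A),1)$, with Skolem symbols $\hat e_0,\hat e_1,\hat t$. The term $\hat t(z,\hat e_0(x),\hat e_1(x))$ names an element built from a correct witness, whichever disjunct holds.

To mention that element twice, a PLFC clause needs a variable $z'$ and a description of it. The two obvious descriptions are

$$\neg e_j(x,y_j)\vee\neg t(z,y_0,y_1,z')\vee\cdots\qquad(j=0,1).$$

This suggests that a chain of $N$ such elements takes one term but $2^N$ clauses. □

To exploit this, we force a refutation to build a long chain and then use it a second time. A token must be carried along the chain, and the token that gives the contradiction is the chain's own last element.

Fix $k\ge2$ and $n\ge1$, and put

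$$q=k+1,\qquad N=q(2^n+1).$$

We count to $N$ by permuting arguments, a device used for inclusion dependencies in [Casanova et al., 1984]. Take the first odd primes, as few as make their product exceed $N$, and let $\ell$ be their sum. Then $\ell$ is polynomial in $\log N$. Divide an $\ell$-tuple into blocks of these prime lengths, and let $\sigma$ rotate every block by one place. Let $\kappa[x,z]$ be the $\ell$-tuple with $z$ in the first place of every block and $x$ elsewhere.

**Definition 3 (The base $K_{k,n}$)** *The base consists of the following clauses, all of weight 1. Implications abbreviate disjunctions, $\bar u$ is a tuple of $\ell$ distinct variables, $i$ ranges over the integers modulo $q$, and $j\in\{0,1\}$.*

$$
\begin{array}{ll}
\mathrm{E1} & a(A,A)\\
\mathrm{E2} & s(x,A)\\
\mathrm{E3} & e_0(x,A)\vee e_1(x,A)\\
\mathrm{E4} & t(z,y_0,y_1,A)\\[3pt]
\mathrm{G1} & a(x,z)\to g(x)\\
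\mathrm{G2} & a(x,z)\to g(z)\\
\mathrm{G3} & s(x,x')\to g(x')\\
\mathrm{G4} & t(z,y_0,y_1,z')\to g(z')\\[3pt]
\mathrm{S} & a(x,z)\wedge g(v)\to r_0(x,z,\kappa[x,z],v)\\
\mathrm{T}_{i,j} & g(x)\wedge g(z)\wedge s(x,x')\wedge e_j(x',y_j)\wedge t(z,y_0,y_1,z')\\
 & \qquad\wedge\ r_{i-1}(x,z,\bar u,v)\to r_i(x',z',\sigma\bar u,v)\\
\mathrm{F} & a(x_0,z_0)\wedge g(x)\wedge g(z)\wedge r_0(x,z,\sigma^N\kappa[x_0,z_0],z)\to\bot
\end{array}
$$

*We write $K^\forall$ for the Horn clauses G1–G4, S, $\mathrm T_{i,j}$ and F, without their weights.*

The atom $r_i(x,z,\bar u,v)$ says that token $v$ has reached the pair $(x,z)$ with counter $\bar u$. The base has $2k+12$ clauses of at most seven literals, and only E3 is not Horn.

**Theorem 1 (Short refutations in PL)** *The base $K_{k,n}$ entails $(\bot,1)$. Moreover:*

*(i) PL resolution derives $(\bot,1)$ from $\mathrm{Sk}(K_{k,n})$ with at most $n+9k+22$ resolution steps and $k+1$ factorings.*

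*(ii) Read each occurrence of $A$ as an existential quantifier in front of its literal. Then the Hilbert system of PL derives $(\bot,1)$ by a function-free proof whose number of symbols is polynomial in $n$ and $k$.*

The terms in (i) have up to $O(N^2)$ symbols, so that refutation is short in steps only. The one in (ii) is also short in symbols.

## 4 A LOWER BOUND FOR SOUND CALCULI

We test a refutation on interpretations that almost satisfy $K_{k,n}$. A word $b=b_1\dots b_N\in\{0,1\}^N$ prescribes which disjunct of E3 holds at each level of the chain. A number $d\in\{1,\dots,N\}$ prescribes the level at which tokens may be lost. We set $b_l=0$ for $l=0$ and for $l>N$.

### 4.1 TEST INTERPRETATIONS

**Definition 4 (Test structure)** *A $(b,d)$-*structure *is a countably infinite classical structure $M$, with two distinct elements $o_0,o_1$ called* blanks *and a map $\mathrm{lev}:M\to\mathbb N$, satisfying the following conditions.*

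**M1** *E1–E4 hold when each $A$ is read as "some element of $M$". All instances of clauses of $K^\forall$ hold, except possibly instances of $\mathrm T_{i,j}$ with $\mathrm{lev}(x')=d$ and $i\equiv d\pmod q$.*

**M2** *If $s(x,x')$ then $\mathrm{lev}(x')=\mathrm{lev}(x)+1$. If $e_j(x,y)$ then $j=b_{\mathrm{lev}(x)}$. If $a(x,z)$ then $x\ne z$. The blanks, both entries of tuples of $a$, and the last entries of tuples of $e_0,e_1,t$ have level 0.*

**M3** *No blank satisfies $g$ or is the last entry of a tuple of $e_0$ or $e_1$. Each element is the last entry of only finitely many tuples of $s,e_0,e_1,t$.*

**M4** *A tuple containing a blank belongs to $r_i$ iff $o_1$ occurs in it an odd number of times. Predicates not occurring in $K_{k,n}$ are empty.*

By G1–G4 and M3, no blank occurs in a tuple of $a$ or as the last entry of a tuple of $s$ or $t$.

We transfer such a structure to $U$ so that every point singled out by a clause becomes a blank. Call a finite set $Z\subseteq U$ *adequate* for a clause if it contains:

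- $0$, $1$, and the points named by the clause's object constants;
- the parameters of its trapezoids, including those under cuts;
- the boundary points of $\{\chi>0\}$ and $\{\chi=1\}$, for each one-variable function $\chi$ in its weight and cut levels.

Finitely many clauses always have a common adequate set. In Propositions 1–3, $Z$ is fixed and is adequate for the clause concerned.

**Definition 5 (Test interpretation)** *Let $M$ be a $(b,d)$-structure, and let $h:U\to M$ send $Z$ to $o_0$ and have all its fibres dense in $U$. The interpretation defined by $p^w=\{\bar u\mid h(\bar u)\in p^M\}$ is a $(b,d)$-*interpretation.

Such a map $h$ exists because $M$ is countable.

**Proposition 1** *In a test interpretation, each literal of an instantiated clause has value 0 or 1. Its value is 1 iff it can be made true in $M$ by replacing each precise argument $u$ by $h(u)$ and each wide argument by some element of $M$. A literal with a wide argument has value 1 whenever it is negative or its predicate is some $r_i$.*

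### 4.2 TIED AND LOOSE CLAUSES

**Definition 6 (Skeleton)** *The* skeleton *$\varphi^\circ$ of $(\varphi,f)$ is obtained from $\varphi$ by replacing each occurrence of a non-variable argument by a new variable. The clause is* tied *if $\varphi^\circ$ is a classical consequence of $K^\forall$, and* loose *otherwise.*

A *pattern* is a pair $(i,u)$, where $i$ is a residue modulo $q$ and $u$ is a possibly empty binary word. It *occurs* in $b$ at $p$ if

$$0\le p<N,\qquad p\equiv i\pmod q,\qquad b_{p+1}\dots b_{p+|u|}=u.$$

This occurrence *covers* the positions $p+1,\dots,p+|u|$.

However large it is, a tied clause can detect the loss of a token only along one pattern.

**Proposition 2** *Every tied clause has a pattern, depending on the clause alone, with the following property. If the clause fails in a $(b,d)$-interpretation, then some occurrence of the pattern in $b$ covers $d$.*

A loose clause cannot locate the loss at all.

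**Proposition 3** *There is a $(b,d)$-interpretation for all $b$ and $d$. If a loose clause fails in some $(b,d)$-interpretation, then for every $d'\in\{1,\dots,N\}$ it fails in some $(b,d')$-interpretation.*

It follows that each word $b$ is covered by the patterns of the premises of a single inference. One inference can serve only a small fraction of the words, so a bottleneck count in the manner of [Haken, 1985] gives the main result.

**Theorem 2 (Lower bound)** *In every context as in Section 2, for every wide constant $A$ and all $k\ge2$, $n\ge1$, every $k$-refutation of $K_{k,n}$ has length at least $2^{2^n+1}$.*

The base has to depend on $k$, since one rule with $2k+12$ premises refutes it at once.

One may prefer to read each fuzzy constant as its cut at the weight of the clause, as the proof procedure of [Alsinet et al., 1999] does. Definition 1 admits such cuts. Theorem 2, applied to $[A]_1$, therefore covers this reading too, provided that the core of $A$ is not a single point.

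## 5 A MATCHING CALCULUS

Three rules on constant-weight clauses suffice to meet the bound. Below, $\bar t$ consists of variables and object constants, and $\theta$ maps variables to such terms. The literal $\overline\Lambda$ is $\Lambda$ with the opposite sign.

$$\frac{}{(\varphi\vee p(\bar t)\vee\neg p(\bar t),\alpha)}[TA]\qquad\frac{(\varphi,\alpha)}{(\varphi\theta\vee\psi,\beta)}[IW]\quad(\beta\le\alpha)$$

$$\frac{(\varphi\vee\Lambda(\bar t,\bar B),\alpha),\quad(\varphi\vee\overline\Lambda(\bar t,\bar y),\alpha)}{(\varphi,\alpha)}[WR]$$

In the *witness rule* WR, $\bar B$ lists the wide arguments of $\Lambda$, in whatever positions they occur. The variables $\bar y$ are distinct and occur in neither $\varphi$ nor $\bar t$. If $\bar B$ is empty, WR is an ordinary cut. The rule is close to GR with constant weights, and to the existential resolution rule of [de Nivelle and Meng, 2006].

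**Theorem 3 (Upper bound)** *The rules TA, IW and WR are sound. Let $K$ have constant weights and at most $s\ge1$ literals per clause. If PL resolution derives $(\bot,\alpha)$ from $\mathrm{Sk}(K)$ in $L$ resolution steps, then these rules derive $(\bot,\alpha)$ from $K$ with at most $2^{2s2^L+2}$ clauses.*

Consider the constant-weight bases with at most seven literals per clause whose Skolem form has a refutation of at most $L$ resolution steps. Let $\mathrm{Len}_k(L)$ be the largest length of a shortest $k$-refutation of such a base. Taking $n=L-9k-22$ in Theorems 1 and 2, and $s=7$ in Theorem 3, we obtain the following.

**Corollary 1** *In every context as in Section 2, for $k\ge2$ and $L\ge9k+23$,*

$$L-9k-22\ \le\ \log_2\log_2\mathrm{Len}_k(L)\ \le\ L+4.$$

## 6 FUTURE WORK

Theorem 2 shows that the gap can be closed only by leaving its hypotheses, and three ways of doing so deserve study. The first is to use a finite domain, where weights can express equality between variables and our argument does not apply. The second is to restrict the bases to Horn clauses, since our construction needs the disjunction E3. The third is to admit steps that only preserve consistency, such as definitions of new predicates. Theorem 1(ii) suggests that very few definitions would help on $K_{k,n}$, but we do not know how many are needed in general.

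## APPENDIX: PROOFS

### Proof of Theorem 1

(i) Write $\hat a_1,\hat a_2,\hat s,\hat e_0,\hat e_1,\hat t$ for the Skolem symbols. Let $\Phi(x,z)$ be the pair of terms

$$\big(\hat s(x),\ \hat t(z,\hat e_0(\hat s(x)),\hat e_1(\hat s(x)))\big).$$

Four steps give the *guard units* $g(\hat a_1)$, $g(\hat a_2)$, $g(\hat s(x))$ and $g(\hat t(z,y_0,y_1))$.

For each $i$, resolve both $\mathrm T_{i,0}$ and $\mathrm T_{i,1}$ with E2 and E4. Resolve the two results against the two literals of E3, and factor the two positive $r_i$-literals. These six steps and one factoring give

$$g(x)\wedge g(z)\wedge r_{i-1}(x,z,\bar u,v)\to r_i(\Phi(x,z),\sigma\bar u,v).$$

Compose these clauses for $i=1,\dots,q$, removing the intermediate $g$-literals with guard units. In $3(q-1)$ steps we obtain

$$g(x)\wedge g(z)\wedge r_0(x,z,\bar u,v)\to r_0(\Phi^q(x,z),\sigma^q\bar u,v).\tag{1}$$

Let $\xi=(\hat s(x),\hat t(z,y_0,y_1))$. Two further steps with guard units give, for $m=q$,

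$$r_0(\xi,\bar u,v)\to r_0(\Phi^m(\xi),\sigma^m\bar u,v).\tag{2}$$

Since $\Phi^m(\xi)$ is an instance of $\xi$, resolving (2) with a renamed copy of itself doubles $m$. After $n$ steps, $m=q2^n$.

Now resolve S in turn with E1, (1), $g(\hat a_1)$, $g(\hat a_2)$ and the last clause (2). These five steps give

$$g(v)\to r_0(\Phi^N(\hat a_1,\hat a_2),\sigma^N\kappa[\hat a_1,\hat a_2],v).$$

Resolve F with E1 and then with this clause, and remove the remaining $g$-literals in at most three steps. The total is at most

$$4+6q+3(q-1)+2+n+10=n+9k+22.$$

(ii) Put

$$\Psi_i(\bar u)=\exists x\exists z\,\big(g(x)\wedge g(z)\wedge\forall v\,(g(v)\to r_i(x,z,\bar u,v))\big).$$

We first prove $\forall\bar u\,(\Psi_{i-1}(\bar u)\to\Psi_i(\sigma\bar u))$. Given $x$ and $z$, obtain $x'$ from E2, then $y$ from E3 at $x'$, and then $z'$ from E4 at $(z,y,y)$. Apply G3, G4 and, according to the case, $\mathrm T_{i,0}$ or $\mathrm T_{i,1}$.

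Composition and $n$ doublings give $\forall\bar u\,(\Psi_0(\bar u)\to\Psi_0(\sigma^N\bar u))$. For $x_0,z_0$ given by E1, the clauses G1, G2 and S yield $\Psi_0(\kappa[x_0,z_0])$. Hence $\Psi_0(\sigma^N\kappa[x_0,z_0])$ holds, and taking $v=z$ contradicts F. There are $O(n+k)$ lemmas, each with a proof of size polynomial in $\ell$ and $k$.

Finally, an interpretation giving positive value to every instance of every clause would satisfy the first-order reading just refuted. So each interpretation gives some instance the value 0. Any $\pi$ satisfying $K_{k,n}$ therefore vanishes everywhere, and $K_{k,n}\models(\bot,1)$. □

### Proof of Proposition 1

For each $\varepsilon>0$, a wide constant has membership above $1-\varepsilon$ on an interval of positive length, and this interval meets every fibre of $h$. So if some choice of elements makes the literal true in $M$, its value is 1. Otherwise no tuple in the supremum agrees with all the precise arguments, and its value is 0.

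Now let the literal have a wide argument. For $r_i$, fill the other wide positions arbitrarily. By M4, putting $o_0$ or $o_1$ in the remaining position gives opposite truth values.

For the other predicates we must make the atom false. For $a$ and $g$, insert a blank. For $s,e_0,e_1,t$, insert a blank in the last position if that position is wide. If it is not, only finitely many of the infinitely many choices make the atom true, by M3. All remaining predicates are empty. □

### Notation for Propositions 2 and 3

Let $X$ be the set of atoms occurring negatively in $\varphi^\circ$, and $Y$ the set occurring positively. Regard their variables as distinct constants. Call an atom *derivable* if it follows from $X$ by forward application of G1–G4, S and the $\mathrm T_{i,j}$. By the least model property of Horn clauses, the clause is tied iff some atom of $Y$, or the whole body of an instance of F, is derivable.

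Suppose that the clause fails at $\bar c$ in the interpretation given by $M$ and $h$. Then $f(\bar c)>0$ and, by Proposition 1, every literal has value 0.

Put $\rho(x)=h(c_x)$ for the original variables, and $\rho(x)=o_0$ for the variables introduced in forming the skeleton. Every non-variable argument that is precise at $\bar c$ denotes a point of $Z$. So Proposition 1 shows that $\rho$ makes all of $X$ true and all of $Y$ false in $M$.

### Proof of Proposition 2

Fix a derivation, without unused steps, which shows that the clause is tied. Each clause of $K^\forall$ has at most one $r$-atom in its body, and $g$-atoms are derived without $r$-atoms. Hence the T-instances of the derivation form a sequence

$$\mathrm T_{i+1,j_1},\dots,\mathrm T_{i+\lambda,j_\lambda},$$

in which each instance after the first uses the conclusion of the one before. Take the pattern $(i,j_1\dots j_\lambda)$, with $i=0$ if $\lambda=0$.

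No rule derives $s$-atoms or $e$-atoms. So $X$ contains atoms $s(x_{m-1},x_m)$ and $e_{j_m}(x_m,y^m)$ for $1\le m\le\lambda$, where $x_m$ is the value of $x'$ in the $m$-th instance.

Suppose that the clause fails in a $(b,d)$-interpretation. Under $\rho$, some instance of a clause of $K^\forall$ used above is then false in $M$. By M1 it is a T-instance, say the $m$-th, and $\mathrm{lev}(\rho(x_m))=d\equiv i+m\pmod q$.

Put $p=\mathrm{lev}(\rho(x_0))$. By M2, $\mathrm{lev}(\rho(x_l))=p+l$ and $j_l=b_{p+l}$ for $1\le l\le\lambda$. Thus $p=d-m\equiv i\pmod q$ and $0\le p<N$. The pattern occurs at $p$ and covers $d$. □

### Proof of Proposition 3

Let the loose clause fail in a $(b,d)$-interpretation, with $M,h,\bar c,\rho$ as above. Call $a,s,e_0,e_1,t,g$ the *basic* predicates. Each atom of $X$ is basic or an $r$-atom, since all other predicates are empty in $M$. We build a $(b,d')$-structure $M'$ from $X$ by a variant of the chase [Beeri and Vardi, 1984].

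*Step 1: the basic predicates.* Let $V$ be the set of variables $x$ of $\varphi^\circ$ for which $\rho(x)$ is not a blank. Put $\iota(x)=x$ for $x\in V$, and $\iota(x)=\rho(x)$ otherwise.

The *old elements* of $M'$ are the two blanks, at level 0, and the members $x$ of $V$, at level $\mathrm{lev}(\rho(x))$. The *old facts* are the $\iota$-images of the derivable basic atoms. An old fact without blanks is thus itself derivable.

Add two new elements of level 0 that form a tuple of $a$. Then, in countably many rounds, give:

- each element $x$ a new $s$-successor, of level $\mathrm{lev}(x)+1$;
- each element $x$ a new $e_j$-successor, of level 0, where $j=b_{\mathrm{lev}(x)}$;
- each triple a new $t$-successor, of level 0.

Let $g$ hold of the new elements for which G1–G4 require it.

Now E1–E4 and G1–G4 hold. Conditions M2 and M3 hold for the finitely many old facts because their images hold in $M$, and for the other facts by construction. We also have:

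(∗) *A basic fact whose last entry is old is an old fact.*

*Step 2: the predicates $r_i$.* On tuples containing a blank, define them by M4. On blank-free tuples, take the least relations that contain the $r$-atoms of $X$ with all entries in $V$ and are closed under S and the $\mathrm T_{i,j}$, with one exception. We do not apply the T-instances in which $v$ is new, $\mathrm{lev}(x')=d'$ and $i\equiv d'\pmod q$. Predicates outside $K_{k,n}$ are empty.

When the body of an instance of S holds, its conclusion is blank-free. When the body of a T-instance holds, none of $x,z,x',z'$ is a blank, and the other entries of its $r$-atom are only permuted. So its premise and conclusion contain the same blanks equally often, and the instances involving tuples with blanks hold by M4. Hence S and the $\mathrm T_{i,j}$ hold as M1 requires.

*Step 3: old tokens at old elements.* We claim:

(∗∗) *If a blank-free fact $r_i(x,z,\bar u,v)$ of $M'$ has $z,v\in V$, then all its entries lie in $V$ and it is derivable.*

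We use induction on the generation in Step 2. The claim is clear for atoms of $X$. If the fact comes from S, then $a(x,z)$ and $g(v)$ are old by (∗), and they are blank-free. So they are derivable, and the claim follows.

Suppose that $r_i(x',z',\sigma\bar u,v)$ comes from $\mathrm T_{i,j}$, with $z',v\in V$. None of $x,z,x',y_j$ is a blank. We apply (∗) three times:

- $t(z,y_0,y_1,z')$ is old, so $z,y_j\in V$;
- therefore $e_j(x',y_j)$ is old, so $x'\in V$;
- therefore $s(x,x')$ is old, so $x\in V$.

The atoms $g(x)$, $g(z)$, $s(x,x')$ and $e_j(x',y_j)$ are thus derivable, and the $r$-premise is derivable by induction. The $t$-fact is the image of an atom of $X$ that differs from it at most in the entry $y_{1-j}$. That variable occurs nowhere else in $\mathrm T_{i,j}$. So the conclusion is derivable, which proves (∗∗).

*Step 4: clause F holds.* Suppose that the body of an instance of F is true. Its atom $r_0(x,z,\sigma^N\kappa[x_0,z_0],z)$ is blank-free, because all its entries satisfy $g$.

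If $z\in V$, then (∗∗) and (∗) make the whole body derivable. This is impossible for a loose clause.

If $z$ is new, then the token is new. The atom was therefore generated from an instance of S, at some $a(x_1,z_1)$, by some number $\lambda$ of T-steps. The $m$-th step enters level $m$ and has index $i\equiv m\pmod q$. The exception in Step 2 thus forces $\lambda<d'\le N$. Moreover,

$$\sigma^\lambda\kappa[x_1,z_1]=\sigma^N\kappa[x_0,z_0],\qquad x_1\ne z_1.$$

Every block has length at least 3, so $x_1$ and $x_0$ each fill more than half of this tuple. Hence $x_1=x_0$. Comparing the position of $z_1$ in each block gives $\lambda\equiv N$ modulo each of the primes. Their product exceeds $N$, while $0<N-\lambda\le N$, a contradiction.

So $M'$ is a $(b,d')$-structure. When $V=X=Y=\emptyset$, Steps 1–4 make no use of $M$. This proves the existence assertion.

*Step 5: the clause still fails.* Define $\eta$ on the old elements as $\rho$ on $V$ and the identity on the blanks. Extend it round by round, sending each new element to a corresponding witness in $M$. By M1 and M2, such a witness exists with the right predicate and level. The resulting map $\eta:M'\to M$ preserves basic facts, and $\eta\iota=\rho$.

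We check that every literal is false in $M'$ under $\iota$, however its wide positions are filled. By Proposition 1, negative literals and $r$-literals have no wide positions at $\bar c$.

- A negative basic literal is false because its atom gives an old fact.
- A positive basic literal that could be made true in $M'$ could be made true in $M$ through $\eta$, contrary to its value 0.
- An $r$-literal containing a blank has the same truth value as in $M$, by M4.
- A blank-free negative $r$-literal is false by Step 2.
- A blank-free positive $r$-literal is false, since otherwise (∗∗) would make an atom of $Y$ derivable.
- Any other literal is positive and has an empty predicate.

Take $h':U\to M'$ as in Definition 5. For each original variable $x$ of $\varphi^\circ$ with $c_x\notin Z$, use density to choose $c'_x$ in the same component of $U\setminus Z$ with $h'(c'_x)=\iota(x)$. Leave all other values unchanged. If $c_x\in Z$, then $h'(c_x)=o_0=\iota(x)$ already.

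By adequacy, this move does not change whether the weight or a cut level is positive, or whether it equals 1. So $f(\bar c')>0$, and the same arguments are wide at $\bar c'$ as at $\bar c$. The precise non-variable arguments still lie in $Z$. By Proposition 1 every literal has value 0 at $\bar c'$, so the clause fails. □

### Proof of Theorem 2

Fix a $k$-refutation and a set $Z$ adequate for all its clauses. Fix a pattern for each tied clause, as in Proposition 2.

For $b\in\{0,1\}^N$, let $C_b$ be the first loose clause of the refutation that fails in a $(b,d)$-interpretation for some $d$. It exists, because the last clause fails everywhere and is loose, $K^\forall$ being satisfiable. It does not belong to $K_{k,n}$, because E1–E4 hold in all test interpretations and the other clauses are tied. So $C_b$ is entailed by at most $k$ earlier clauses. We fix such premises once for each inferred clause.

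By Proposition 3, for every $d\in\{1,\dots,N\}$ the clause $C_b$ fails in some $(b,d)$-interpretation. One of its premises fails there too, and that premise is tied by the choice of $C_b$. By Proposition 2, the occurrences in $b$ of the patterns of the tied premises of $C_b$ therefore cover all of $1,\dots,N$.

Now fix an inferred clause $C$. The pattern of each tied premise can occur at only $N/q$ places. So at most $kN/q$ pairs (premise, place) are possible. If $C_b=C$, the set of pairs that actually occur in $b$ determines $b$, because these occurrences cover every position. Hence at most $2^{kN/q}$ words $b$ have $C_b=C$.

The length of the refutation is thus at least

$$2^{N-kN/q}=2^{N/q}=2^{2^n+1}.\qquad\square$$

### Proof of Theorem 3

TA and IW are plainly sound. For WR, let $\pi$ satisfy both premises, and take $w$ with $1-\pi(w)<\alpha$. Suppose that an instance of $\varphi$ has value below $\alpha$ in $w$, and instantiate the remaining variables of $\bar t$ arbitrarily. By the first premise, $\Lambda(\bar t,\bar B)$ has positive value, so $\Lambda(\bar t,\bar c)$ is true for some points $\bar c$. Instantiating $\bar y$ by $\bar c$ contradicts the second premise.

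For the simulation, unfold the resolution derivation into a tree, which has at most $2^L$ leaves. Compose the unifiers along its branches and replace the remaining variables by an object constant. We obtain a propositionally unsatisfiable set $\Gamma$ of at most $2^L$ ground instances of clauses of $\mathrm{Sk}(K)$, all of weight at least $\alpha$. For each member of $\Gamma$, fix the clause of $K$ and the substitution that produce it.

Assign a distinct variable $\tau^*$ to each ground term $\tau$ headed by a Skolem symbol, and put $c^*=c$ for object constants. Apply $*$ to literals argument by argument.

A *request* of a member of $\Gamma$ consists of a literal occurrence $\Lambda$ with wide constants in its clause of $K$, together with the ground terms substituted for the variables of $\Lambda$. The *witnesses* of the request are the resulting Skolem terms in the wide positions. They are distinct, have equal depth, and are deeper than the substituted terms. Different requests have different witnesses.

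Number the distinct requests $1,\dots,R$ by non-decreasing depth of their witnesses. For request $m$, define two literals:

- $P_m$ is $\Lambda$ with its variables replaced by the starred substituted terms, and its wide constants kept;
- $Q_m$ is $\overline{P_m}$ with the wide constants replaced by the starred witnesses.

The starred witnesses of request $m$ occur in no $P_l$ with $l\le m$ and in no $Q_l$ with $l<m$.

Continue the list with the atoms of $\Gamma$, numbered $R+1,\dots,D$. For these, let $P_m$ be the starred atom and $Q_m$ its negation. Then $D\le2s2^L$.

Consider all clauses

$$(\Lambda_1\vee\dots\vee\Lambda_m,\alpha),\qquad0\le m\le D,\quad\Lambda_l\in\{P_l,Q_l\}.$$

There are fewer than $2^{D+1}$ of them, and $m=0$ gives $(\bot,\alpha)$. Each clause with $m<D$ follows by WR from its two extensions.

Let $m=D$. The literals $\Lambda_{R+1},\dots,\Lambda_D$ are all false under exactly one truth assignment to the atoms of $\Gamma$. That assignment falsifies some $\gamma\in\Gamma$, so the clause contains every literal of $\gamma^*$. If it contains $Q_l$ for some request $l$ of $\gamma$, it contains a complementary pair without wide constants and is an instance of TA. Otherwise it contains $P_l$ for every request $l$ of $\gamma$. It then contains an instance of the clause of $K$ that produces $\gamma$, and follows by IW.

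Including the clauses of $K$ that are used, the length is at most $2^{D+1}+2^L\le2^{2s2^L+2}$. □
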